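# Excitation–Inhibition Balance and Recall Time Set the Capacity of Noisy Threshold Networks with Bounded Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Abbott and Sompolinsky found that a single noisy neuron with dense inputs needs strong, cancelling excitation and inhibition to store many associations. A network might avoid this requirement by using hidden neurons, sparse codes or averaging. We determine, up to constant factors, how far it can do so. We consider arbitrary recurrent networks of $N$ threshold units with Dale's law, independent Gaussian output noise of unit variance, and incoming weight vectors of Euclidean norm at most a constant $\Gamma\ge1$. If recall takes $T$ steps and the current that cancels within a neuron is at most $B$, the number of random binary labels that can be stored is of order

$$N^2\ln\!\left(1+\Gamma TB/\sqrt N\right).$$

This holds for large $N$, with $\ln N\lesssim T\le N$ and $\sqrt{\ln N}\lesssim B\le\Gamma\sqrt N$. For pattern completion in any fixed time $T\ge4$, the best network with $N_E$ excitatory and $N_I$ inhibitory units stores of order $\sqrt{N_EN_I}$ dense random patterns, provided $\ln N\lesssim N_I\le N/4$. Finally, in every network that completes of order $N$ such patterns in bounded time, a positive expected fraction of the updates are tightly balanced. The upper bounds hold for all architectures and learning rules. They follow from simulating the noisy network with a Poisson sample of its synapses.

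## Introduction

The excitatory and inhibitory currents received by a cortical neuron partly cancel. In tightly balanced models each current is of order $\sqrt N$ and their difference is of order one [2]. In loosely balanced models the difference is comparable to the currents themselves [3]. Large opposing currents are costly, so it is natural to ask what they make possible.

Rubin, Abbott and Sompolinsky [1] gave an answer for one neuron. Their neuron has non-negative inputs and sign-constrained weights of bounded norm. It is subject to *output noise*, whose size does not depend on the weights. Their replica calculation shows that it can classify of order $N$ dense random patterns robustly only if it is balanced. They applied this result to memory networks one neuron at a time, and proposed that the principle holds for neuronal circuits in general. They left aside networks in which the activity of hidden neurons is itself optimized.

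A network has several ways around a single-neuron argument. It can recode its input sparsely, which improves robustness without inhibition [1,5]. It can pool weak signals over many neurons or many time steps. It can also combine these operations recurrently, so that the inputs to each neuron depend on everything the network has learned. Perceptron capacity calculations do not cover these possibilities.

Here we prove an upper bound that covers all of them, and we construct networks that attain it up to constants in the ranges stated below. Until the network holds about one bit per synapse, capacity is proportional to the product of the cancelled current and the recall time. Without cancellation, capacity in bounded time falls short of $N^2$ bits by a factor of nearly $\sqrt N$, whatever the code. Time averaging can recover this factor, at the price of a recall time of nearly $\sqrt N$. At the network level, therefore, balance is required for high capacity together with fast recall.

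## Results

A network consists of $N$ units with states $s_j\in\{0,1\}$. Each unit is excitatory or inhibitory, and its outgoing weights have the corresponding sign. There are $n=\lfloor N/4\rfloor$ input units, which are clamped to a cue. The other units start from a fixed state and follow

$$s_i(t+1)=\Theta\big[E_i(t)-I_i(t)-\theta+\xi_i(t)\big],\qquad t=0,\dots,T-1,\tag{1}$$

where

$$E_i(t)=\sum_{j\in\mathrm{exc}}w_{ij}s_j(t),\qquad I_i(t)=\sum_{j\in\mathrm{inh}}|w_{ij}|s_j(t).$$

Here $\Theta(v)=1$ for $v\ge0$ and $\Theta(v)=0$ otherwise. The $\xi_i(t)$ are independent standard Gaussians, so potentials are measured in units of the output noise. As in [1], each neuron's weights obey

$$\sum_jw_{ij}^2\le\Gamma^2 .\tag{2}$$

There is no other restriction on connectivity. The unit types, the initial state and the output neurons are chosen before the data are drawn. A *learning rule* is any map, possibly random, from the data to admissible weights.

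We consider two tasks. Each consists of $P$ independent pairs $(X^\mu,Y^\mu)$ of a cue and a target.

- **Selectivity.** The cue $X^\mu$ is uniform in $\{0,1\}^n$, and $Y^\mu$ is an independent fair bit. At time $T$, one output neuron must equal $Y^\mu$ with probability at least $0.9$.
- **Associative memory.** The pattern $Y^\mu$ is uniform in $\{0,1\}^n$. The cue is obtained by flipping each bit independently with probability $0.1$, and is not shown to the learning rule. At time $T$, the expected fraction of $n$ output neurons that disagree with $Y^\mu$ must be at most $0.01$.

Probabilities and expectations include the data, the learning rule, the noise and a uniformly chosen $\mu$.

The current that cancels in an update is $\min(E_i,I_i)$. A network has *balance level at most $B$* if, with probability at least $0.99$, this current is at most $B$ at every update of the trial. The uncancelled current may be large. By (2), every network has balance level at most $\Gamma\sqrt N$.

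We write $P_{\rm sel}(N,T,B)$ and $P_{\rm mem}(N,T,B)$ for the largest $P$ at which some network and learning rule solve the task at balance level at most $B$.

Throughout, $\Gamma\ge1$ and $\theta\ge0$ are fixed, and $N$ is large in terms of them. The letters $c$ and $C$ denote positive absolute constants. The symbol $\asymp$ denotes equality up to constant factors.

### A capacity law for arbitrary architectures

**Theorem 1.** *Let $y=\Gamma TB/\sqrt N$.*

*(a) If $1\le T\le N$ and $B\ge\sqrt{\ln N}$, then*

$$P_{\rm sel}\le CN^2\ln(1+y),\qquad P_{\rm mem}\le CN\ln(1+y).$$

*(b) If $C\ln N\le T\le N$ and $C\sqrt{\ln N}\le B\le\Gamma\sqrt N$, then*

$$P_{\rm sel}\ge cN^2\ln(1+y).$$

For noise of standard deviation $\sigma$, the parameter is $y=\Gamma TB/(\sigma^2\sqrt N)$. It acts as a signal-to-noise ratio per synapse.

The idea behind part (a) is as follows. Replace each weight by a Poisson count of mean $\lambda|w_{ij}|$. The counts on the active synapses estimate a current of size $B$ with variance $B/\lambda$. When $\lambda$ is a large multiple of $B$, this sampling error is smaller than the output noise.

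We show that the sampling error can then be *converted into* output noise, with an exponentially small failure probability. Errors therefore do not grow as they pass through the network. Updates with a large uncancelled current are also easy to simulate, since their outcome is nearly certain. Everything the network retrieves can thus be retrieved from the counts, and the counts carry little information (*SI*, sections 1–3).

The same argument applies to an instantaneous version of the imbalance index of [1],

$$\mathrm{IB}=\frac{|E_i-I_i|}{E_i+I_i},$$

which we set to $1$ when both currents vanish.

**Corollary.** *Suppose a network solves the selectivity task with $P$ patterns in $T\le N$ steps.*

*(a) If, with probability at least $0.99$, every update has $\mathrm{IB}\ge\iota>0$, then $P\le C\Gamma TN^{3/2}\sqrt{\ln N}/\iota$.*

*(b) If every weight vector has norm at most $W/\sqrt N$, with $W$ fixed and $N$ large, then $P\le CWTN\sqrt{\ln N}$.*

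Part (a) includes all purely excitatory networks, however sparse their codes. Part (b) concerns the weak synapses that are called unbalanced in [1]. In bounded time, a whole network of such neurons exceeds the order-$N$ capacity of one balanced neuron by at most a factor of order $\sqrt{\ln N}$.

### Associative memory and the number of inhibitory neurons

For associative memory, the upper bound is attained in four steps.

**Theorem 2.** *Fix $T\ge4$. The following hold with implied constants that depend only on $\Gamma$ and $T$.*

*(a) If $C\sqrt{\ln N}\le B\le\sqrt N$, then $P_{\rm mem}(N,T,B)\asymp B\sqrt N$.*

*(b) Suppose the network has $N_I$ inhibitory and $N_E=N-N_I$ excitatory units, with $C\ln N\le N_I\le N/4$, and place no restriction on its currents. The largest number of patterns for which the memory task can be solved satisfies*

$$P\asymp\sqrt{N_EN_I}.$$

Storing of order $N$ memories with bounded recall time therefore requires a non-vanishing fraction of inhibitory neurons. This remains true when their activity and all their connections are optimized freely.

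The network that attains Theorem 2 has about $\sqrt N/B$ modules, each storing about $B^2$ patterns by a clipped Hebbian rule. Hebbian detectors decide which module the cue belongs to, and only that module becomes active (*SI*, section 4). Stronger inhibition allows a larger module to be active at once.

### High-capacity recall is tightly balanced

Theorem 1 does not exclude the possibility that strong cancellation occurs in only a few neurons. For associative memory we can rule this out. Call an update *$(b,R)$-balanced* if

$$E_i+I_i>2b\qquad\text{and}\qquad\mathrm{IB}\le R/b .\tag{3}$$

**Theorem 3.** *Suppose a network solves the memory task with $P$ patterns in $T\ge1$ steps. Set*

$$b=\frac{P}{2\cdot10^5\,\Gamma T\sqrt N},\qquad R=\theta+C\sqrt{\ln(2T)} .$$

*If $b\ge R$, the expected number of $(b,R)$-balanced updates in a trial is at least $cN/\ln(2T)$.*

Take $P\ge\alpha N$ with $\alpha>0$ and $T$ fixed. A positive expected fraction of the updates then have excitation and inhibition of order $\sqrt N$, and an imbalance index of order at most $1/\sqrt N$. This is the scaling found in [1] for one perceptron. Here it follows from the network's performance alone.

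### Other neuron models and update schedules

**Proposition.** *(a) Theorems 1(a) and 3 remain valid for any schedule of $NT$ single-neuron updates chosen independently of the data, weights and noise. They also remain valid if the cue is supplied as the initial state of $n$ neurons, which may themselves be the outputs.*

*(b) Let each $s_i(t+1)\in[0,1]$ be any fixed measurable function of the history of that neuron's noisy currents $E_i-I_i+\xi_i$, and read the outputs by rounding. Theorem 1(a) remains valid if the balance level is defined using $E_i+I_i$ in place of $\min(E_i,I_i)$.*

Part (a) includes asynchronous attractor networks. Part (b) includes discrete-time integrate-and-fire neurons with reset and adaptation, as well as bounded rate units.

## Discussion

The closest earlier result is that of Rubin et al. [1], from which we take the noise model, the norm bound and the question. It belongs to a line of work that extends Gardner's calculation [4] to neurons with sign or distribution constraints [5–8]. In that work the statistics of each neuron's inputs and targets are prescribed. Those calculations give sharp constants, including the optimal excitatory fraction of [1]. Ours give orders of magnitude, but they optimize over all internal representations.

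Learning theory provides bounds for networks with hidden units. Noise-free recurrent sigmoid networks can have a VC dimension that grows with the product of the number of weights and the running time [9]. Fathollah Pour and Ashtiani [10] showed that adding noise to the activations makes the sample complexity depend only logarithmically on time. Their bound is at least the number of weights, so it cannot detect the loss of capacity at $y\ll1$. Classical norm-based bounds [11] can fall below the number of weights, but they grow exponentially with depth. To our knowledge, no earlier bound expresses the capacity of a general network in terms of its cancelled current.

Several ideas in the proofs are borrowed. Sampling weights goes back to Maurey [12], and bounding the information in noisy weights to Hinton and van Camp [13]. Simulating a nonlinear response probability from samples is the Bernoulli factory problem [14]. We truncate a signed kernel to obtain a Markov kernel, as Lou, Bresler and Pananjady did for other families of distributions [15]. Different comparisons of Poisson and Gaussian observations appear in [16,17]. The constructions use von Neumann's redundant bundles [18], clipped Hebbian synapses [19], and an embedding of Kashin type [20] built from a standard source of limited independence [21].

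The results have limitations. The constants are far from optimal, so the theorems describe scaling and give no numerical estimates for cortex. The noise is independent and Gaussian, and the weights do not change during recall. The norm bound matters, since Willshaw networks [22] reach high capacity with little inhibition by using weight vectors of growing norm. The network for Theorem 1(b) serves only to show that the bound cannot be improved, and it does not tolerate corrupted cues. The network for Theorem 2 tolerates both corrupted cues and output noise, but it does not sustain the memory after the cue is removed.

Within these limits, the principle proposed in [1] holds for networks of any architecture, once recall time is counted as a resource. It would be interesting to find the sharp constant in Theorem 1, and to learn whether it selects a particular ratio of excitatory to inhibitory neurons.

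## Methods

### Notation and standard inequalities

We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. We write $\mathcal I$ for mutual information, $\mathcal H$ for entropy and $h$ for binary entropy, all in nats.

If $Y$ has $k$ bits and a function of $Z$ predicts them with mean error rate at most $e\le1/2$, then subadditivity and concavity give

$$\mathcal H(Y\mid Z)\le k\,h(e).\tag{4}$$

By concavity, this also holds after averaging both the entropy and the error rate over $\mu$.

Hölder's inequality gives

$$\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}\quad\text{whenever}\quad\mathbb ES^4\le3(\mathbb ES^2)^2.\tag{5}$$

### Circuit elements

Both constructions use the elements below. Set

$$D=100\sqrt{\ln N},\qquad r=\lceil10^4D^2\rceil ,$$

and assume $100D\le B\le\sqrt N/8$ and $T\le N$. Units are excitatory unless stated otherwise. Unused units have no connections.

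**Safe updates.** An update is *safe* if its noise-free input is at least $D/2$ from threshold. With probability $1-O(N^{-10})$, all noise variables are smaller than $D/2$ in absolute value. At this cost we may analyze the dynamics in which safe updates are noise-free.

**Adjustable thresholds.** We reserve an excitatory pool and an inhibitory pool, each of $\lceil4B^2\rceil$ initially active neurons. Each pool neuron receives total weight $\theta+D$, spread evenly over the excitatory pool neurons other than itself. Both pools then remain safely active.

Spreading weight evenly over one pool gives any other neuron any constant input in $[-B,B]$. This adds at most $1/4$ to its squared weight norm. We may therefore assign that neuron any effective threshold in $[-B/2,B]$. From now on, "threshold" means this effective threshold.

**Logic.** A *bundle* is a set of $r$ neurons with the same incoming weights. It represents a bit when its neurons are unanimous. A neuron *listens* to a bundle by receiving weight $D/r$ from each member, which adds at most $10^{-4}$ to its squared norm.

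A neuron that listens to $k\le5$ unanimous bundles safely computes their OR with threshold $D/2$, and their AND with threshold $(k-\frac12)D$. To negate a bit, we copy it to an inhibitory bundle. That bundle projects with total weight $-D$ to each neuron of a bundle with threshold $-D/2$.

Once bits and their negations are available, any two-input gate and its negation take one AND layer and one OR layer. A synchronous Boolean circuit therefore needs $O(\ln N)$ excitatory neurons per gate and two time steps per cycle.

**Relays.** A *relay* from a group of $p$ units gives each neuron of the next group weight $1/(4\sqrt p)$ from every member, and threshold $\sqrt p/8$. These weights have squared norm $1/16$. If $j$ members are active, the next neurons fire independently with probability

$$\Phi\!\left(\frac{j-p/2}{4\sqrt p}\right).$$

Say that a group *carries* the bit $s$ if at least $52\%$ of its members are in state $s$. Relays have three properties.

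*(R1)* Suppose $p=1$ or $p\ge625$, and the group carries $s$. Each next neuron equals $s$ with probability at least $\Phi(1/8)>0.549$. By Hoeffding's inequality, a next group of size $p'$ fails to carry $s$ with probability at most $e^{-p'/1000}$.

*(R2)* Suppose $p=r$, and the group carries $s$. The next updates are safe, because $0.005\sqrt r\ge D/2$. The next group is therefore unanimous at $s$.

*(R3)* In a relay chain of $\lceil20\log_2N\rceil+3$ bundles, the last bundle is unanimous with probability $1-O(N^{-20})$, whatever enters the chain.

To prove (R3), note that for large $r$, a binomial variable with $r$ trials is at least $\sqrt r/4$ from $r/2$ with probability at least $1/2$. For success probabilities in $[1/4,3/4]$, this holds because every atom is at most $0.95/\sqrt r$ by Stirling's formula. For other success probabilities it follows from Chebyshev's inequality.

Except with probability $N^{-20}$, one of the first $\lceil20\log_2N\rceil$ bundles therefore has such a deviation. After the first such bundle, each next neuron follows its majority with probability at least $\Phi(1/16)>0.524$. That next bundle carries a bit except with probability $e^{-2(0.004)^2r}\le N^{-20}$, and (R2) applies from there on.

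**Balance level.** With these elements, no neuron receives total inhibitory weight greater than $B$. Both constructions therefore have balance level at most $B$.

# Supplementary Information

## 1. Simulating one neuron from Poisson counts

### 1.1 Converting sampling error into Gaussian noise

**Lemma 1.** *For every $\ell>0$ there is a Markov kernel $Q_\ell$ from the non-negative integers to $\mathbb R$ with the following property. If $0\le u\le\ell/128$ and $K\sim\mathrm{Poi}(\ell u)$, then applying $Q_\ell$ to $K$ gives a law within total variation distance $3e^{-\ell^2/16}$ of $\mathcal N(u,1)$.*

**Proof.** The monic Hermite polynomials are defined by $\sum_k\mathrm{He}_k(z)u^k/k!=e^{zu-u^2/2}$. Put

$$q_k(v)=\ell^{-k}\,\mathrm{He}_k(v+\ell)\,\varphi(v),\qquad\pi_k=e^{-\ell u}\frac{(\ell u)^k}{k!}.$$

The generating function gives the exact identity

$$\sum_k\pi_kq_k(v)=\varphi(v-u).\tag{S1}$$

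We have $\mathrm{He}_k(v+\ell)=\sum_j\binom kj\ell^{k-j}\mathrm{He}_j(v)$, and the $\mathrm{He}_j$ are orthogonal under $\varphi$ with squared norms $j!$. It follows that $\int q_k=1$. By Cauchy–Schwarz,

$$\Big(\int|q_k|\Big)^2\le\sum_j\binom kj^2\frac{j!}{\ell^{2j}}\le\Big(1+\frac k{\ell^2}\Big)^k.\tag{S2}$$

Let $\nu_k=\int q_k^-$ be the negative mass of $q_k$, and let $Q_\ell(k,\cdot)$ have density $q_k^+/(1+\nu_k)$. This density is at $L^1$ distance $2\nu_k$ from $q_k$. By (S1), the total variation error is at most $\sum_k\pi_k\nu_k$.

First let $k\le\ell^2/16$. The zeros of $\mathrm{He}_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. They therefore lie in $[-2\sqrt k,2\sqrt k]\subset[-\ell/2,\ell/2]$. Thus $q_k(v)\ge0$ for $v\ge-\ell/2$.

For $v<-\ell/2$, every linear factor of $\mathrm{He}_k(v+\ell)$ has absolute value at most $\max(\ell,|v|)$. Since $\max(1,x)\le e^{x^2/2}$, this gives $|q_k(v)|\le e^{v^2/32}\varphi(v)$. Integrating,

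$$\nu_k\le e^{-15\ell^2/128}\le e^{-\ell^2/16}.$$

Now let $x=k/\ell^2>1/16$. By (S2) and $\pi_k\le(e\ell u/k)^k$,

$$\pi_k\nu_k\le\left(\frac{e\sqrt{1+x}}{128\,x}\right)^k\le e^{-k}.$$

These terms sum to at most $2e^{-\ell^2/16}$. ∎

### 1.2 All updates except balanced ones can be simulated

**Lemma 2.** *Let $b\ge R\ge\max(1,\theta)$ and $\lambda=2048b$. There is a randomized rule that maps two counts to a bit and has the following property. Let $K_E\sim\mathrm{Poi}(\lambda E)$ and $K_I\sim\mathrm{Poi}(\lambda I)$ be independent. Unless $(E,I)$ is $(b,R)$-balanced, the probability that the rule outputs $1$ differs from $\Phi(E-I-\theta)$ by at most $e^{-R^2/2}$.*

**Proof.** Write $G=E+I$, $V=E-I$ and $\varepsilon=e^{-1000b^2}$. We combine two rules.

The *Gaussian rule* applies $Q_{\lambda/\sqrt2}$ independently to the two counts, obtaining $v_E$ and $v_I$. It outputs $\Theta[(v_E-v_I)/\sqrt2-\theta]$. If $G\le8b=\lambda/256$, Lemma 1 applies with $u=\sqrt2E$ and with $u=\sqrt2I$. Hence

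$$d_{\rm TV}\Big(\frac{v_E-v_I}{\sqrt2},\ \mathcal N(V,1)\Big)\le6e^{-\lambda^2/32}\le\varepsilon.\tag{S3}$$

The *sign rule* outputs $\Theta(K_E-K_I)$. By the Chernoff bound, it differs from $\Theta(V)$ with probability at most

$$e^{-\lambda(\sqrt E-\sqrt I)^2}\le e^{-\lambda V^2/(2G)}.\tag{S4}$$

Use the Gaussian rule if $K_E+K_I\le4b\lambda$, and the sign rule otherwise. By Poisson tail bounds, if $G\le2b$ the sign rule is used with probability at most $e^{-b\lambda/2}\le\varepsilon$. Likewise, if $G>8b$ the Gaussian rule is used with probability at most $\varepsilon$.

If $G\le2b$, the error is at most $2\varepsilon\le e^{-R^2/2}$ by (S3).

If $G>2b$ and the pair is not balanced, then $|V|>RG/b>2R$. The true neuron differs from $\Theta(V)$ with probability at most $\Phi(-R)$, and the right side of (S4) is at most $e^{-2048R^2}$. The probability that the Gaussian rule is used and differs from $\Theta(V)$ is at most $\Phi(-R)+\varepsilon$. For $G\le8b$ this follows from (S3), and for $G>8b$ it follows from the tail bound.

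Both the true and the simulated bit thus differ from $\Theta(V)$ with probability at most

$$\Phi(-R)+\varepsilon+e^{-2048R^2}\le e^{-R^2/2}.$$

The difference between these two probabilities obeys the same bound. ∎

## 2. Simulating the network

### 2.1 The information in the counts

Given the learned weights, draw independent counts

$$K_{ij}(t)\sim\mathrm{Poi}(\lambda|w_{ij}|),\qquad0\le t<T.$$

Write $K$ for the whole array. The same array will be used for every $\mu$.

**Lemma 3.** *For any learning rule and any $\Gamma>0$,*

$$\sum_{\mu=1}^P\mathcal I(Y^\mu;K\mid X^\mu)\le3N^2\ln\!\big(1+\lambda\Gamma T/\sqrt N\big).$$

**Proof.** The pairs $(X^\mu,Y^\mu)$ are independent, and $K$ depends on them only through $w$. Each row $K_i$ is generated independently from $w_i$. Therefore

$$\sum_\mu\mathcal I(Y^\mu;K\mid X^\mu)\le\sum_\mu\mathcal I(X^\mu,Y^\mu;K)\le\mathcal I(w;K)\le\sum_i\mathcal I(w_i;K_i).$$

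The totals $\bar K_{ij}=\sum_tK_{ij}(t)$ are sufficient for $w_i$, so $\mathcal I(w_i;K_i)=\mathcal I(w_i;\bar K_i)$. Put $u=\lambda\Gamma T/\sqrt N$ and $u_j=\lambda T|w_{ij}|$. By (2), $\sum_ju_j^2\le Nu^2$.

Mutual information is at most the mean relative entropy to any fixed reference law. Take independent $\mathrm{Poi}(u)$ variables as the reference. Then

$$\mathcal I(w_i;\bar K_i)\le\mathbb E\sum_j\Big[u_j\ln\frac{u_j}u-u_j+u\Big]\le\mathbb E\sum_j\frac{(u_j-u)^2}u\le2Nu .$$

Also, a non-negative integer variable of mean $v$ has entropy at most $1+\ln(1+v)$. Since $\sum_ju_j\le Nu$, concavity gives

$$\mathcal I(w_i;\bar K_i)\le N[1+\ln(1+u)].$$

Use the first bound for $u\le1$ and the second for $u>1$. In both cases the result is at most $3N\ln(1+u)$. ∎

### 2.2 Coupling to the true dynamics

Fix $\mu$, and take $b$, $R$ and $\lambda$ as in Lemma 2. Given the state $s(t)$, form for each updated neuron

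$$K_E=\sum_{j\in\rm exc}K_{ij}(t)s_j(t),\qquad K_I=\sum_{j\in\rm inh}K_{ij}(t)s_j(t).$$

Apply the rule of Lemma 2 to obtain a *proposed* bit. Let $\Omega$ denote all auxiliary randomness used by the rule. It is independent of the data, the weights and $K$.

Condition on the data, the weights and all earlier steps. The counts at time $t$ have not yet been used. Hence $K_E$ and $K_I$ are independent Poisson variables of means $\lambda E_i(t)$ and $\lambda I_i(t)$, independently across neurons.

Let $f_i$ be the conditional probability of proposing $1$, and let $p_i=\Phi(E_i-I_i-\theta)$. If $f_i>p_i$, change a proposed $1$ to $0$ with probability $(f_i-p_i)/f_i$, using fresh randomness. If $f_i<p_i$, make the symmetric correction. Let $s_i(t+1)$ be the result, and let $Z^\mu_i(t)$ indicate that a correction was made.

This construction has three properties.

1. The trajectory $S^\mu$ has exactly the law (1), jointly with the data and the weights.
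2. At an update that is not $(b,R)$-balanced, a correction has conditional probability at most $e^{-R^2/2}$.
3. The trajectory is a function of $(X^\mu,K,\Omega,Z^\mu)$.

Define the *surrogate* trajectory by running the same procedure without corrections. It is a function of $(X^\mu,K,\Omega)$, and it equals $S^\mu$ when $Z^\mu=0$. Consequently,

$$\Pr(\text{surrogate}\ne S^\mu)\le\Pr(\text{some update of }S^\mu\text{ is balanced})+NTe^{-R^2/2}.\tag{S5}$$

## 3. Upper bounds and the necessity of balance

**Proof of Theorem 1(a).** Take $R=3\sqrt{\ln N}$ and $b=6B\ge2R$. A $(b,R)$-balanced update has $\mathrm{IB}\le1/2$, and so

$$\min(E_i,I_i)\ge(E_i+I_i)/4>B.$$

Averaged over $\mu$, the right side of (S5) is therefore at most $0.01+N^{-5/2}$.

For selectivity, the surrogate has error at most $0.12$. By (4) and the independence of $\Omega$,

$$\sum_\mu\mathcal I(Y^\mu;K\mid X^\mu)\ge P\,[\ln2-h(0.12)].$$

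For memory, $\mathcal H(Y^\mu\mid X^\mu)=nh(0.1)$, and the surrogate has mean error rate at most $0.03$. The same sum is then at least $Pn\,[h(0.1)-h(0.03)]$.

Both claims now follow from Lemma 3, with $\lambda=12288B$, and from the inequality $\ln(1+ky)\le k\ln(1+y)$ for $k\ge1$. ∎

**Proof of the Corollary.** For (a), repeat the preceding proof with $b=2R/\iota$. An update with $\mathrm{IB}\ge\iota$ is then not balanced.

For (b), note that the preceding proof allows any $\Gamma>0$, including $\Gamma=W/\sqrt N$. All currents are then at most $W$, so we may take $B=\sqrt{\ln N}$. In both parts, finish with $\ln(1+u)\le u$. ∎

**Proof of Theorem 3.** By (4), solving the task requires

$$\sum_\mu\mathcal I(Y^\mu;S^\mu\mid X^\mu)\ge Pn\,[h(0.1)-h(0.01)]\ge PN/16 .$$

By property 3 of the coupling,

$$\mathcal I(Y^\mu;S^\mu\mid X^\mu)\le\mathcal I(Y^\mu;K\mid X^\mu)+\mathcal H(Z^\mu).$$

Let $\delta$ be the probability of a correction, averaged over $\mu$ and all $NT$ pairs $(i,t)$. Input units are counted as never corrected. Subadditivity and concavity give $\sum_\mu\mathcal H(Z^\mu)\le PNT\,h(\delta)$.

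With the stated value of $b$, Lemma 3 bounds the sum of the other terms by

$$6144\,b\,\Gamma TN^{3/2}\le PN/32.$$

Hence $h(\delta)\ge1/(32T)$. Since $h(\delta)\le\delta\ln(e/\delta)$, there is an absolute $c>0$ such that

$$\delta\ge\frac{2c}{T\ln(2T)} .$$

Choose the constant in $R$ so that $R\ge1$ and $e^{-R^2/2}\le c/(T\ln(2T))$ for all $T\ge1$. By property 2, the expected fraction of pairs $(i,t)$ that are balanced updates is at least $\delta-e^{-R^2/2}$. Multiplying by $NT$ gives the claim. ∎

**Proof of the Proposition.** For (a), condition every information quantity on the schedule, and use fresh counts for each update. If neuron $i$ is updated $T_i$ times, its row contributes at most $3N\ln(1+\lambda\Gamma T_i/\sqrt N)$ in Lemma 3. Since $\sum_iT_i=NT$, concavity gives the same total bound. The coupling is unchanged. The only property of the initial state that we used is that it is determined by the cue.

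For (b), take $\lambda=256B$. At each update, retain each of the $K_{ij}(t)$ counts independently with probability $s_j(t)$, and include this randomness in $\Omega$. The retained totals are again independent Poisson variables of means $\lambda E_i$ and $\lambda I_i$.

When $E_i+I_i\le B$, the first inequality in (S3) shows that they simulate the noisy current itself, with error at most $6e^{-\lambda^2/32}\le N^{-10}$. Couple the simulated and true currents maximally at each update. The two trajectories then agree with probability at least $0.99-o(1)$, and the proof of Theorem 1(a) applies. ∎

## 4. A gated Hebbian network: proof of Theorem 2

The upper bound in (a) follows from Theorem 1(a). For the lower bound, monotonicity in $B$ lets us assume $100D\le B\le\sqrt N/8$.

Set

$$a=\lfloor B\sqrt N\rfloor,\qquad A=\lfloor N/(8a)\rfloor,$$

and let $m$ be the largest odd integer not exceeding $10^{-8}B^2$. We store $P=Am\asymp B\sqrt N$ patterns, divided into $A$ groups of size $m$.

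Write $\eta^\mu_j=2Y^\mu_j-1$. Let $\rho$ be the correlation between one of $m$ independent signs and their majority. If $S$ is their sum, then $\rho=\mathbb E|S|/m$. By (5),

$$\rho\ge(3m)^{-1/2},\qquad\text{so}\qquad B\rho\ge5700 .$$

### 4.1 Selecting the module

Each group $g$ has a bundle of detectors. A detector receives weight $B/n$ from input $j$ if $\sum_{\nu\in g}\eta_j^\nu>0$, and weight zero otherwise. Its threshold is $B(1/4+\rho/10)$.

On cue $X^\mu$, the input to a detector is $B$ times an average of $n$ independent Bernoulli variables. Their mean is $(1+0.8\rho)/4=1/4+\rho/5$ if $\mu\in g$, and $1/4$ otherwise. By Hoeffding's inequality, all $A$ averages are within $\rho/20$ of their means except with probability

$$2Ae^{-n/(600m)}\le0.001 .$$

Here we used $A\le\sqrt N/B$ and $n/(600m)\ge10^4N/B^2$.

On this event, each detector is on the correct side of its threshold by at least $B\rho/20\ge1$. As in (R1), every detector bundle then carries the correct bit with probability $1-o(1)$. Relay each detector bundle to a *selector* bundle. By (R2), the selector of the group containing $\mu$ is unanimously active, and all other selectors are silent.

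### 4.2 Recalling the pattern

Module $g$ has $a$ neurons, indexed by $(g,j)$ with $j\le a$. Neuron $(g,j)$ receives weight $1/2$ from input $j$, listens to selector $g$, and has threshold $D+1/4$.

If its selector is off, this neuron is safely silent. If its selector is on, it copies $X_j^\mu$ with probability $\Phi(1/4)$. In $\pm1$ notation, its correlation with $\eta^\mu_j$ is then

$$\gamma=0.8\,[2\Phi(1/4)-1]>0.15 .$$

Output neuron $i$ receives weight $N^{-1/2}$ from $(g,j)$ if $\sum_{\nu\in g}\eta_i^\nu\eta_j^\nu>0$, and weight zero otherwise. Its threshold is $a/(4\sqrt N)$.

Consider the run in which the selectors are forced to their correct values. It gives the same output as the true run except with probability $0.001+o(1)$. Condition on $(\eta_i^\nu)_\nu$. The input to neuron $i$ is $N^{-1/2}$ times a sum of $a$ independent Bernoulli variables. Those with $j\ne i$ have mean $(1+\gamma\rho\,\eta_i^\mu)/4$.

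The mean input is therefore on the correct side of threshold by at least

$$\frac{(a-1)\gamma\rho/4-1}{\sqrt N}\ge100 .$$

The variance, including output noise, is at most $2$. By Chebyshev's inequality, the output errs with probability at most $2\cdot10^{-4}$. The total error rate is below $0.01$.

### 4.3 Resources

The detectors, selectors, modules and outputs form four layers. Since the cue is clamped, the analysis applies at any fixed time $T\ge4$.

The inputs and outputs use at most $N/2$ units, and the modules use at most $N/8$. Each pool uses at most $N/16+1$, and the bundles use $2Ar=o(N)$. Apart from the pool weights, the squared weight norms are at most $B^2/n$ for detectors, $1/16$ for selectors, $1/4+10^{-4}$ for module neurons and $1/8$ for outputs. Thus (2) holds, which proves (a).

For (b), Cauchy–Schwarz gives $I_i\le\Gamma\sqrt{N_I}$ in every state. Theorem 1(a) then yields

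$$P\le C\Gamma^2T\sqrt{NN_I}.$$

Conversely, take $B=\sqrt{N_I}/4$ in the construction. It uses at most $N_I$ inhibitory units and fewer than $3N/4$ excitatory units, and it stores at least $c\sqrt{NN_I}$ patterns. Since $N_E\asymp N$, this proves (b). ∎

## 5. Exchanging time for balance: proof of Theorem 1(b)

The network treats part of the cue as an address. The address activates a sparse code and selects one storage neuron. The stored information is the firing probability of that neuron, which a counter estimates over time.

We may assume $B\le2^{-8}\sqrt N/\Gamma$. Indeed, reducing a larger $B$ to this value changes $y$ from at most $\Gamma^2T\le T^2$ to $2^{-8}T$. This changes $\ln(1+y)$ by a bounded factor.

### 5.1 A code that is cheap to compute

**Lemma 4.** *Let $m=2^\kappa$ with $\kappa\ge1$, and let $a\ge64m$. Identify the field $\mathbb F_m$ with $\mathbb F_2^\kappa$. There are $\gamma_1,\dots,\gamma_a\in\mathbb F_2^{2\kappa}$ such that the $m\times a$ matrix*

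$$U_{kj}=(-1)^{\gamma_j\cdot(k,k^3)},\qquad k\in\mathbb F_m,$$

*maps $[-1,1]^a$ onto a set that contains every $z$ with $\|z\|_\infty\le a/(4\sqrt m)$.*

**Proof.** Choose the $\gamma_j$ independently and uniformly, and let $u$ be a column of $U$. Then $\mathbb Eu_ku_l=\delta_{kl}$.

The moment $\mathbb Eu_{k_1}u_{k_2}u_{k_3}u_{k_4}$ vanishes unless $\sum_ik_i=\sum_ik_i^3=0$. If $\sum_ik_i=0$, then

$$\sum_ik_i^3=(k_1+k_2)(k_1+k_3)(k_2+k_3).$$

So the moment vanishes unless the indices are equal in pairs. For every unit vector $v$ it follows that $\mathbb E(u\cdot v)^4\le3$. By (5), $\mathbb E|u\cdot v|\ge1/\sqrt3$.

We use the contraction principle [23]. It states that for independent signs $\epsilon_j$, a 1-Lipschitz function $\psi$ and any bounded set of vectors $x$,

$$\mathbb E\sup_x\sum_j\epsilon_j\psi(x_j)\le\mathbb E\sup_x\sum_j\epsilon_jx_j.$$

Symmetrizing and applying this with $\psi=|\cdot|$ to the columns $u^j$ gives

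$$\mathbb E\sup_{\|v\|_2=1}\Big[\mathbb E|u\cdot v|-\frac1a\|U^{\mathsf T}v\|_1\Big]\le\frac2a\,\mathbb E\Big\|\sum_j\epsilon_ju^j\Big\|_2\le2\sqrt{\frac ma}\le\frac14 .$$

Some realization therefore satisfies $\|U^{\mathsf T}v\|_1\ge a/4$ for all unit vectors $v$. The left side is the support function of the convex set $U[-1,1]^a$. This set thus contains the Euclidean ball of radius $a/4$, and hence the stated cube. ∎

### 5.2 The storage layer

Set $\omega=\Gamma/\sqrt N$ and $a=\lfloor B/(2\omega)\rfloor$, so that $B/4\le\omega a\le B/2$. Let $M$, $A$ and $m$ be the largest powers of two satisfying

$$M\le10^{-6}N,\qquad16Aa\le N/16,\qquad m\le\min\big(10^{-8}TB^2,\ a/64\big).$$

Put $\zeta=B/(16\sqrt m)$. Our assumption on $B$ gives $B^2\le a\le N/512$. For large $N$ it follows that

$$A\ge1,\qquad\zeta\le1,\qquad\zeta\sqrt T\ge625 .$$

Let $q\ge1$ be the largest power of two with $2^q\le\zeta\sqrt T/300$.

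The first $\log_2(MAmq)=O(\ln N)$ bits of the cue form an address $(i,g,k,d)$. Its parts specify a storage neuron $i\le M$, a block $g\le A$, a slot $k\in\mathbb F_m$ and a digit $d\le q$.

Pass each address bit through two relays into bundles, and form its negation. By (R1) and (R2), with probability $1-o(1)$ these signals are correct at all times after a bounded delay. Condition on this event. It involves only the noise in these input relays.

Divide the $2\kappa$ bits of $(k,k^3)$ into four nearly equal groups. Call the $\pm1$ parity of any subset of one group a *feature*. There are at most $8\sqrt m$ features, and each column of $U$ is a product of four features.

Compute all features, their negations, and the $A$ indicators of the value of $g$. The map $k\mapsto k^3$ is quadratic over $\mathbb F_2$, so each of these signals has a Boolean circuit of size polynomial in $\ln N$ and depth $O(\ln\ln N)$. Since $A=O(\Gamma\sqrt N)$, these circuits use $o(N)$ neurons in total.

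For each block $g'$, column $j$ and sign vector $e\in\{\pm1\}^4$, include one *code neuron*. It fires when $g=g'$ and the four features of column $j$ equal $e$. This is a safe AND of five bundles. There are $16Aa\le N/16$ code neurons. Exactly one is active for each column of the selected block, and all others are silent.

Give storage neuron $i'$ the weight

$$\omega\,(1+\delta_{i'g'j}\,e_1e_2e_3e_4),\qquad\delta_{i'g'j}\in[-1,1],$$

from code neuron $(g',j,e)$. These weights are non-negative and have squared norm at most $\Gamma^2/4$. They are the only weights that depend on the data.

The selected storage neuron receives input $\omega a+\omega\sum_jU_{kj}\delta_{igj}$. Give every storage neuron the threshold $\omega a$. By Lemma 4, we can prescribe arbitrary numbers

$$z_{igk}\in[-\zeta,\zeta],$$

simultaneously for all $(i,g,k)$, so that at this address neuron $i$ fires independently at each step with probability $\Phi(z_{igk})$.

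### 5.3 Routing the selected neuron

Make the storage neurons the leaves of a complete binary tree. A node at height $l\ge1$ consists of $5000\,l$ neurons. The whole tree uses at most $10001M\le N/16$ neurons, and each node has at most $D^2$ of them. Each internal node receives relay weights from both children, and has the threshold of a single relay.

We silence all nodes off the path from leaf $i$ to the root. Split the bits of $i$ into two halves. A node is on the path exactly when a prefix of each half, possibly empty, has a specified value. There are $O(\sqrt M)$ such prefix conditions, and they can all be computed with $o(N)$ neurons.

Let every tree neuron, including each leaf, listen to its two conditions, and raise its threshold by $2D$. The total input from a node's children is at most $D/2$, and the offset at a leaf is at most $\zeta\le1$. Neurons off the path are therefore safely silent. Along the path, the tree acts as a chain of relays.

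Follow the root by the chain of (R3). By (R1), a bit emitted by the selected leaf is carried through the whole path except with probability

$$\sum_{l\ge1}e^{-5l}+o(1)<0.01 .$$

By (R3), with probability $1-o(1)$ the last bundle is unanimous at all times after an initial delay of $O(\ln N)$ steps.

Define the received bit to be $1$ when the last bundle is entirely active. Bits emitted at different times pass through disjoint sets of noise variables. After the initial delay, the received bits are therefore independent, with mean

$$p(z_{igk})=p_0+(p_1-p_0)\,\Phi(z_{igk}).$$

Here $p_0\le0.02$ and $p_1\ge0.98$ depend on neither the address nor the data.

### 5.4 Reading the stored digits

As $z$ ranges over $[-\zeta,\zeta]$, the mean $p(z)$ covers an interval of length at least $0.96\cdot2\zeta\varphi(1)>0.4\zeta$. This interval contains a dyadic interval of length at least $\zeta/10$. Divide the dyadic interval into $2^q$ equal cells, each of length at least $30/\sqrt T$.

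To store a $q$-bit word at $(i,g,k)$, choose $z_{igk}$ so that $p(z_{igk})$ is the midpoint of the cell with that index.

Let $T'$ be the power of two in $(T/8,T/4]$. Each cell has length at least $10/\sqrt{T'}$. By Chebyshev's inequality, the average of $T'$ received bits lies in the interior of the correct cell with probability at least $0.99$. The stored word is then a fixed block of $q$ consecutive binary digits of their sum.

A counter with $O(\ln N)$ gates computes this sum, accepting one bit per cycle. With incoming bit $c_0$, digits $x_l$ and carries $c_l$, its simultaneous update is

$$x_l\leftarrow x_l\oplus c_l,\qquad c_{l+1}\leftarrow x_l\wedge c_l .$$

Starting from zero, the quantity $\sum_{l\ge0}2^lx_l+\sum_{l\ge1}2^lc_l$ equals the number of ones accepted. The carries vanish within $O(\ln N)$ cycles after the input stops.

A delay line and a second counter fed with ones produce an enable signal. This signal is on for exactly $T'$ cycles, beginning after the initial delay. The first counter receives the AND of the enable signal and the last relay bundle, together with the negation of that AND. While the enable signal is off, the AND is safely zero whatever the state of the relay.

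Finally, a small Boolean circuit sends digit $d$ of the word to the output neuron. The computation takes $2T'+O(\ln N)$ steps, which is less than $T$ when $T\ge C\ln N$. The counter holds its value afterwards, and one extra delay step, if needed, aligns the output with time $T$.

### 5.5 Counting the stored labels

The network can store an arbitrary bit at each of $MAmq$ addresses, and it reads any one of them with error at most $0.01+o(1)$. Take $P=\lfloor MAmq/100\rfloor$. At each occupied address, store the label of the first cue with that address. A given cue shares its address with another cue with probability at most $0.01$, so the selectivity task is solved.

The inputs use at most $N/4$ units. The code neurons, the tree and the two pools together use at most $3N/16$, and all remaining circuits use $o(N)$. Every threshold lies in $[-B/2,B]$. Every squared weight norm outside the pools is at most $\Gamma^2/4+1/4+10^{-3}\le\Gamma^2$, and those in the pools are below $1$.

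It remains to estimate $MAmq$. We have

$$M\ge cN,\qquad A\ge\frac N{512\,a},\qquad\frac{TB^2}a\ge2y.$$

If $10^{-8}TB^2\le a/64$, then $m\ge cTB^2$. Hence $Amq\ge cNy\ge cN\ln(1+y)$.

Otherwise $m\ge a/128$, so $Am\ge cN$. Since $m\le a/64$, we also have $\zeta^2T\ge y/2$. Together with $q\ge1$, this gives $q\ge c\ln(1+y)$.

In both cases, $P\ge cN^2\ln(1+y)$. ∎
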